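# Definitional Equality at Order $k+4$ Is Hard for $k$-Fold Exponential Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of definitional equality when the order of types is bounded. Evaluating a simply typed term to a Boolean is known to cost one exponential for every two orders. We show that comparing two terms costs one exponential for every order: $\beta\eta$-equality is $k$-EXPSPACE-hard at order $k+4$, and it lies in $k$-EXPSPACE at order $k+2$. The hard instances are numerals built by application from finitely many fixed combinators. For such numerals the bound is nearly tight, since at order $k+3$ they can be compared in randomized $k$-fold exponential time. Finally, we show that equations between fixed terms applied to an input word define exactly the elementary languages. Consequently, every elementary language reduces to type checking $\beta$-normal terms in some fixed LF signature.

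**Keywords:** Definitional equality, Explicit substitutions, Logical framework, Order of types, Complexity

## 1 Introduction

Type checkers for dependently typed languages have to compare terms. Whenever a function is applied, they use a rule of the form

$$
\frac{\Gamma\vdash M:\Pi x{:}A.\,B\qquad \Gamma\vdash N:A'\qquad \Gamma\vdash A\equiv A'}{\Gamma\vdash M\,N:[N/x]B}
$$

where $A$ and $A'$ carry the substitutions of earlier applications. Abel and Pientka [1] organize this comparison so that substitutions for ordinary variables and for meta-variables are delayed and performed together. Their aim is to decide equality without doing all the work that these substitutions describe.

A basic question is how much of that work any algorithm can avoid. Without restrictions, equality of simply typed terms is not elementary [19, 14, 15]. These lower bounds use types of unbounded order, whereas a logical framework is used with a fixed signature. We therefore ask what equality costs at a fixed order.

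For *evaluation* the answer is known. Extending work of Schubert [17], Terui [20] proved that deciding whether a Boolean term reduces to true is $k$-EXPTIME-complete at order $2k+2$ and $k$-EXPSPACE-complete at order $2k+3$. If the program is fixed and only its input word varies, Hillebrand and Kanellakis [10] showed that evaluation decides exactly the regular languages. Both results use finite models to skip much of the reduction.

For *equality*, Terui's bounds are the best lower bounds at fixed order known to us. Deciding equality by reduction costs a tower about twice as tall. One might hope to remove this factor by better sharing, since terms with shared subterms can be compared in linear time [6].

In this paper, we show that the factor cannot be removed. For every $k\ge 0$, equality at order $k+4$ is $k$-EXPSPACE-hard (Theorem 7). For example:

| Order | Evaluation is complete for [20] | Equality is hard for |
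|---|---|---|
| 6 | 2-EXPTIME | 2-EXPSPACE |
| 7 | 2-EXPSPACE | 3-EXPSPACE |
| 8 | 3-EXPTIME | 4-EXPSPACE |
| 10 | 4-EXPTIME | 6-EXPSPACE |

We first give an upper bound by standard methods (Theorem 3). It is two exponentials above our lower bound, and we do not close this gap for arbitrary terms. We then prove the lower bound. For numerals built from fixed combinators, we narrow the gap to the one between space and randomized time at the next exponential (Theorem 10). Finally, we characterize the languages defined by equations (Theorem 11) and apply this to LF (Corollary 12).

The idea is to run a machine without ever computing a Boolean. A configuration is a vector of integers, known only up to a nonzero factor, and each integer is a difference of two numerals. A branch is a polynomial in which the unwanted alternative is multiplied by zero. No term can inspect whether a difference is zero, but the final equality check can.

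Addition and multiplication of numerals go back to Church; see [18], and [8, 12] for definability at higher types. Products that vanish on selected counter values also appear in the lower bound for polynomial automata of Benedikt et al. [3]. For terms with recursion, Xiao and Sun [21] recently proved that equality of the generated trees is undecidable at order four. Our terms have no recursion.

## 2 The Calculus: Syntax, Order, and Equality

We work in the simply typed fragment of LF with one base type.

$$
\begin{array}{llcl}
\text{Types} & A,B & ::= & o \mid A\to B\\
\text{Terms} & M,U & ::= & x \mid \lambda x{:}A.\,M \mid M\,U
\end{array}
$$

The order of a type is given by $\operatorname{ord}(o)=0$ and $\operatorname{ord}(A\to B)=\max(\operatorname{ord}(A)+1,\operatorname{ord}(B))$. The order of a term is the largest order of the type of a subterm. We write $\equiv$ for $\beta\eta$-equality. *Equality at order $r$* is the problem of deciding $M\equiv M'$ for two terms of the same type and of order at most $r$. Inputs include their type annotations, which we usually omit.

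Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the languages decidable in space $\exp_k(n^{O(1)})$, so 0-EXPSPACE is PSPACE. Hardness refers to polynomial-time reductions.

We write $F^n\,U$ for $F(\cdots(F\,U))$ with $n$ copies of $F$. The numerals are $\overline n=\lambda s\,z.\,s^n z$, of type $\mathsf N=(o\to o)\to o\to o$. Every closed term of type $\mathsf N$ is $\beta\eta$-equal to exactly one numeral. For a finite set $\mathcal C$ of closed terms, a *$\mathcal C$-term* is a well-typed term built from members of $\mathcal C$ by application alone.

### 2.1 Long forms and closures

A term is *long* if it has the form $\lambda\vec x.\,H\,M_1\cdots M_p$, where the body has type $o$, the $M_i$ are long, and $H$ is a variable or a long abstraction. Every term has a long $\eta$-expansion of the same order, computable in polynomial time.

A *redex* of a long term is a full application $(\lambda\vec y.\,B)\,\vec U$, with $B:o$. Its order is the order of the type of $\lambda \vec y.\,B$.

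Such a redex is a closure $[\vec U/\vec y]B$. At order one it substitutes for ordinary variables of base type. At order two it also substitutes for meta-variables with contexts of base-type variables, as in [1]. Higher orders play the role of the further levels of meta-variables in [4].

### 2.2 Properties

We need two standard transformations.

**Lemma 1 (Lowering the order).** *Let $M$ be a long term with $m$ nodes whose redexes have order at most $r\ge1$. In exponential time one can compute a long term $M^\circ\equiv M$ with at most $2^m$ nodes whose redexes have order less than $r$.*

*Proof.* For a redex of order $r$ put $((\lambda\vec y.\,B)\,\vec U)^\circ=B^\circ\{\vec U^\circ/\vec y\}$, where the braces denote actual substitution. Let $(\cdot)^\circ$ commute with all other constructions.

Each $y_i$ occurs fully applied and has order less than $r$. Hence the result is long, and every redex created has order less than $r$. The size bound follows by induction, because the substitution produces at most $|B^\circ|\cdot\max_i|U_i^\circ|$ nodes. ∎

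Now suppose that all redexes have order at most two. Call a bound variable *defined* if the head of a redex binds it. Call it a *parameter* if the leading abstractions of an argument of a redex bind it, and *rigid* otherwise. Defined variables have order at most one, so parameters have type $o$.

**Lemma 2 (Lambda lifting [11]).** *A long term whose redexes have order at most two can be translated in polynomial time into a main term and a list of nonrecursive definitions $F(\vec v):=B$, all without redexes, which unfold to its normal form. Each formal argument stands for a term of type $o$ or for the name of a rigid variable.*

*Proof.* For each argument $U=\lambda\vec x.\,B$ of a redex, let $\vec v_U$ list the parameters and rigid variables in scope at $U$. Introduce $F_U(\vec v_U,\vec x):=B$.

In the main term and in all definitions, replace each redex by the body of its head. If a defined variable $y$ was bound to $U$, replace $y\,\vec M$ by $F_U(\vec v_U,\vec M)$. Unfolding this call performs the substitution of $U$ for $y$.

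Traverse the original term, visiting the arguments of each redex before its head. Then $F_U$ calls $F_{U'}$ only if the traversal finishes $U'$ before $U$. So there is no recursion. ∎

**Theorem 3 (Upper bound).** *For every $k\ge0$, equality at order $k+2$ is in $k$-EXPSPACE.*

*Proof.* Apply Lemma 1 to the long forms $k$ times, and then apply Lemma 2. It remains to compare the two unfoldings in polynomial space.

A *location* consists of a position in the main term or in a definition, together with a stack of call sites. At a call, push its site and enter the definition. At a parameter, pop the site and move to the corresponding argument. Arguments have type $o$, so we never have to return.

The stack contains each definition at most once. A path through the finite unfolding never repeats a location, so it has at most exponential length. We can therefore name each rigid variable by the number of binders above its own, using polynomially many bits. Each stack frame stores the names in its scope.

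We guess a path and follow it in both terms until their head variables differ. This decides inequality in nondeterministic polynomial space, and Savitch's theorem concludes the proof. ∎

## 3 Arithmetic and Counter Machines

In this section, we prove the lower bound. Configurations will have order two, however much memory the simulated machine uses. All higher orders are spent on iteration.

### 3.1 Polynomial maps

Fix a dimension $d$. Let $\mathsf I$ be the type $o\to\cdots\to o\to o$ with $2d$ arguments, and let $\pi_1,\dots,\pi_{2d}:\mathsf I$ be the projections. The type $\mathsf R=\mathsf I\to\mathsf N$ has order two. Define

$$
\langle M_1,\dots,M_{2d}\rangle=\lambda i\,s\,z.\;i\,(M_1\,s\,z)\cdots(M_{2d}\,s\,z)\;:\;\mathsf R .
$$

Then $\langle\overline{n_1},\dots,\overline{n_{2d}}\rangle\,\pi_j=_\beta\overline{n_j}$.

A closed term *represents* $v\in\mathbb Z^d$ if it is $\beta$-equal to some $\langle\overline{a_1},\overline{b_1},\dots,\overline{a_d},\overline{b_d}\rangle$ with $v_j=a_j-b_j$ for all $j$. A closed term $F:\mathsf R\to\mathsf R$ *represents* $f:\mathbb Z^d\to\mathbb Z^d$ if $F\,V$ represents $f(v)$ whenever $V$ represents $v$.

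**Lemma 4 (Polynomial maps).** *Every polynomial map $f:\mathbb Z^d\to\mathbb Z^d$ with integer coefficients is represented by a term of order three.*

*Proof.* Separate the positive and negative monomials to write

$$
f_j(a-b)=p_j^+(a,b)-p_j^-(a,b),
$$

where $p_j^+$ and $p_j^-$ have coefficients in $\mathbb N$. The terms $\lambda m\,n\,s\,z.\,m\,s\,(n\,s\,z)$ and $\lambda m\,n\,s.\,m\,(n\,s)$ add and multiply numerals. Their type $\mathsf N\to\mathsf N\to\mathsf N$ has order three. Use them to write $p_j^\pm$ as a term $P_j^\pm$ in $r\,\pi_1,\dots,r\,\pi_{2d}$. Then $\lambda r.\,\langle P_1^+,P_1^-,\dots,P_d^+,P_d^-\rangle$ represents $f$. ∎

### 3.2 Iteration

Let $T_0=\mathsf R$ and $T_{j+1}=T_j\to T_j$, so that $T_j$ has order $j+2$. For $j\ge2$ let $D_j=\lambda f\,x.\,f\,(f\,x)$ at type $T_j$. Given $F:T_1$, write $D_1$ for $F$. For $h\ge1$ put

$$
\mathsf{It}_{h,n}(F)=(D_{h+1}^{\,n}\,D_h)\;D_{h-1}\cdots D_1\;:\;T_1 .
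$$

In particular, $\mathsf{It}_{1,n}(F)=D_2^{\,n}F$. The combinators $D_2,\dots,D_{h+1}$ have order at most $h+3$.

**Lemma 5 (Iteration).** *For every $V:\mathsf R$ we have $\mathsf{It}_{h,n}(F)\,V=_\beta F^{\exp_h(n)}\,V$.*

*Proof.* For $j\ge2$, induction on $m$ gives $(D_j^{\,m}\,G)\,U=_\beta G^{2^m}U$. Apply this equation $h$ times. ∎

### 3.3 Tests for zero

A *counter machine* has a finite set $Q$ of states and counters $c_1,\dots,c_m\in\mathbb N$. Its next move is determined by its state and by whether $c_1=0$. A move sets the state and may increment a counter, decrement a positive counter, or exchange two counters. Exchanges allow any counter to be tested. The accepting and rejecting states are never left, and their moves do not change the counters.

On input $w\in\{0,1\}^*$ the machine starts in state $q_0$. Counter $c_1$ holds the number with binary expansion $1w$, and the other counters are zero.

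We use the classical simulation of tapes by counters [7]. A halting Turing machine that uses space $S\ge|w|+1$ is simulated by a counter machine whose counters stay below $2^{O(S)}$. The two halves of the tape are stored as numbers, and head moves multiply or divide them by a constant. The simulation cannot repeat a configuration before halting, so it also takes $2^{O(S)}$ steps.

Encode a configuration $(q,\vec c)$ by a vector $e(q,\vec c)\in\mathbb Z^{Q\times\{0,\dots,m\}}$. Its block $q$ is $(1,c_1,\dots,c_m)$, and its other blocks are zero.

For a fixed state and a fixed outcome of the test, a move is affine in $\vec c$, hence linear in this block. So there are integer matrices $A_0$ and $A_1$ such that the next configuration is encoded by $A_0\,e(q,\vec c)$ if $c_1=0$, and by $A_1\,e(q,\vec c)$ otherwise. Define

$$
u(v)=\sum_{q\in Q}v_{q,0},\qquad c(v)=\sum_{q\in Q}v_{q,1},
$$

$$
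\operatorname{step}_B(v)=\Big(\prod_{i=1}^{B}\big(i\,u(v)-c(v)\big)\Big)A_0v+c(v)\,A_1v .
$$

**Lemma 6 (Simulation up to a factor).** *Let $v$ be a nonzero multiple of $e(q,\vec c)$, where $c_1\le B$. Then $\operatorname{step}_B(v)$ is a nonzero multiple of the code of the next configuration.*

*Proof.* Write $v=\mu\,e(q,\vec c)$, and let $e'$ encode the next configuration. We have $u(v)=\mu$ and $c(v)=\mu c_1$.

If $c_1=0$, the second summand vanishes and the first is $\mu^{B+1}B!\,e'$. If $1\le c_1\le B$, the factor with $i=c_1$ vanishes and the second summand is $\mu^2c_1\,e'$. ∎

Keeping the factor $\mu$ is what makes division unnecessary.

**Theorem 7 (Lower bound).** *For every $k\ge0$, equality at order $k+4$ is $k$-EXPSPACE-hard. This holds already for $\mathcal C_k$-terms of type $\mathsf N$, where $\mathcal C_k$ is a fixed finite set of closed terms of order at most $k+4$. It also holds for $\beta$-equality.*

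*Proof.* Let $L\in k$-EXPSPACE and put $h=k+1$. Choose a counter machine for $L$ and a polynomial $p$ such that, on input $w$, the counters and the running time are bounded by

$$
B=\exp_h(n),\qquad n=p(|w|).
$$

Extend the vector $v$ by two coordinates $y,t$. This fixes the dimension $d$. Consider the polynomial maps

$$
\begin{aligned}
\operatorname{pre}(v,y,t)&=(v,\;1,\;0),\\
\operatorname{loop}(v,y,t)&=\big(v,\;y\cdot((t+1)\,u(v)-c(v)),\;t+1\big),\\
\operatorname{post}(v,y,t)&=\big(y\,A_0v+c(v)\,A_1v,\;0,\;0\big).
\end{aligned}
$$

They do not depend on $w$, and

$$
(\operatorname{post}\circ\operatorname{loop}^B\circ\operatorname{pre})(v,y,t)=(\operatorname{step}_B(v),0,0).
$$

For $b\in\{0,1\}$, let $\operatorname{in}_b$ replace $v_{q_0,1}$ by $2v_{q_0,1}+b$ and leave the other coordinates unchanged. By Lemma 4, these maps are represented by terms $\mathsf{Pre}$, $\mathsf{Loop}$, $\mathsf{Post}$, $\mathsf{In}_0$ and $\mathsf{In}_1$.

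Let $\mathsf{Start}$ be a tuple of numerals representing $(e(q_0,(1,0,\dots,0)),0,0)$. Let $\mathsf{Comp}=\lambda f\,g\,x.\,f\,(g\,x)$ at type $T_1\to T_1\to T_1$, which has order four. For $w=b_1\cdots b_r$ define

$$
\begin{aligned}
\mathsf{Step}&=\mathsf{Comp}\;\mathsf{Post}\;\big(\mathsf{Comp}\;(\mathsf{It}_{h,n}(\mathsf{Loop}))\;\mathsf{Pre}\big),\\
\mathsf{Run}_w&=\mathsf{It}_{h,n}(\mathsf{Step})\;\big(\mathsf{In}_{b_r}(\cdots(\mathsf{In}_{b_1}\,\mathsf{Start}))\big).
\end{aligned}
$$

The last argument represents the initial configuration. By Lemmas 5 and 6, $\mathsf{Run}_w$ represents $(v,0,0)$, where $v$ is a nonzero multiple of the code of the final configuration.

Let $j$ be the index of the coordinate $(q_{\mathrm{reject}},0)$. Then $v_j=0$ exactly when the machine accepts. Hence

$$
w\in L\quad\Longleftrightarrow\quad \mathsf{Run}_w\,\pi_{2j-1}\equiv\mathsf{Run}_w\,\pi_{2j}.
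$$

Both sides are $\beta$-equal to numerals, so $\equiv$ may be replaced by $=_\beta$.

The two terms have size $O(|w|+n+1)$. They are built by application from $D_2,\dots,D_{k+2}$, the two projections, $\mathsf{Comp}$, $\mathsf{Start}$, and the five terms given by Lemma 4. All of these have order at most $k+4$. Taking $L$ to be $k$-EXPSPACE-complete gives $\mathcal C_k$. ∎

**Corollary 8 (Equality is harder than evaluation).** *For $r\ge7$, equality at order $r$ has no polynomial-time reduction to the evaluation of Boolean terms of order $r$.*

*Proof.* By [20], evaluation lies in $\lfloor(r-2)/2\rfloor$-EXPSPACE. Since $r-4>\lfloor(r-2)/2\rfloor$, the claim follows from Theorem 7 and the space hierarchy theorem. ∎

## 4 Evaluation and Equality of Numerals

Next, we show that numerals over fixed combinators can be compared much faster than Theorem 3 suggests. We first lower their order by one, in the spirit of the translation from words to trees of Asada and Kobayashi [2]. We then use the fact that the resulting first-order functions are affine.

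### 4.1 Counting successors

Call a type *flat* if its order is at most one. Consider terms whose free variables are $s:o\to o$ and variables of type $o$. If such a term $M$ has flat type, its long normal form is $\lambda\vec x.\,s^e\,y$ for some variable $y$. Put $\#M=e$.

Let $\mathbb B_o=\{0,1\}$, and let $\mathbb B_{A\to B}$ be the set of all functions from $\mathbb B_A$ to $\mathbb B_B$. Write $[\![M]\!]_\rho$ for the value of $M$ in this finite model under an environment $\rho$. We omit $\rho$ when $s$ is interpreted as the identity and all free base variables as $0$. For $M$ of flat function type, the shape of the normal form gives

$$
\#(M\,U)=
\begin{cases}
\#M+\#U&\text{if }[\![M]\!]\text{ is the first projection},\\
\#M&\text{otherwise.}
\end{cases}
\tag{1}
$$

We translate into the simply typed calculus with tuples, a base type $\mathsf{num}$ interpreted as $\mathbb N$, and constants $0$, $1$ and $+$. For flat $A$ put $A^*=\mathsf{num}$. Otherwise, let $(A\to B)^*$ be the type of tuples of functions $A^*\to B^*$ indexed by $\mathbb B_A$. By induction,

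$$
\operatorname{ord}(A^*)=\max(\operatorname{ord}(A)-1,\,0).
$$

For an arbitrary term $M:A$ and an environment $\rho$, define $M^\rho:A^*$ by

$$
\begin{array}{lcll}
x^\rho&=&x\\
(\lambda x.\,M)^\rho&=&M^{\rho,x\mapsto0}\{0/x\}&\text{if the abstraction has flat type,}\\
(\lambda x{:}A.\,M)^\rho&=&(\lambda x.\,M^{\rho,x\mapsto a})_{a\in\mathbb B_A}&\text{otherwise,}\\
(M\,U)^\rho&=&M^\rho+U^\rho&\text{if $M$ has flat type and $[\![M]\!]_\rho$ is the first projection,}\\
(M\,U)^\rho&=&M^\rho&\text{for other $M$ of flat type,}\\
(M\,U)^\rho&=&(M^\rho)_{[\![U]\!]_\rho}\;U^\rho&\text{otherwise.}
\end{array}
$$

We write $M^*$ when $M$ is closed.

**Lemma 9 (Soundness of the translation).** *If $M:\mathsf N$ is closed and $M\equiv\overline n$, then $(M^*)_{\mathrm{id}}\,1$ has value $n$.*

*Proof.* Define a relation $M\triangleright e$ between terms of type $A$, with free variables as above, and values of type $A^*$. At flat types it means $\#M=e$. At other types it means that $U\triangleright u$ implies $M\,U\triangleright e_{[\![U]\!]}(u)$. The relation is invariant under $\equiv$.

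Let $\gamma$ be a substitution and $\xi$ an assignment of values with $\gamma(x)\triangleright\xi(x)$ for each $x$. Put $\rho(x)=[\![\gamma(x)]\!]$. We show by induction on $M$ that $M\gamma$ is related to the value of $M^\rho$ under $\xi$. We use throughout that $[\![U\gamma]\!]=[\![U]\!]_\rho$.

- For a variable, this is the hypothesis.
- For an application, use (1) if the function has flat type, and the definition of $\triangleright$ otherwise.
- For an abstraction of flat type, extend $\gamma$ by a fresh base variable $y$. It satisfies $[\![y]\!]=0$ and $y\triangleright0$, and abstracting it does not change $\#$.
- For any other abstraction, given $U\triangleright u$, extend $\gamma$ by $U$ and $\xi$ by $u$.

Finally, $s\triangleright1$, $[\![s]\!]=\mathrm{id}$, and $\#(M\,s)=n$. ∎

### 4.2 Algorithmic equality

We use a result of Schönhage [16]: equality of two integers given by circuits over $0,1,+,\times$ is decidable in randomized polynomial time. The test evaluates both circuits modulo a random number and never rejects equal integers.

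**Theorem 10 (Comparing numerals).** *Let $k\ge0$, and let $\mathcal C$ be a fixed finite set of closed terms of order at most $k+3$. Equality of $\mathcal C$-terms of type $\mathsf N$ and size at most $n$ is decidable in randomized time $\exp_k(n^{O(1)})$. Equal terms are always accepted, and unequal terms are rejected with probability at least $1/2$.*

*Proof.* It suffices to compute, within this time, a circuit for the value of a $\mathcal C$-term $M:\mathsf N$.

Only finitely many types occur in $\mathcal C$-terms. So the values in $\mathbb B$ of all applicative subterms of $M$ can be computed from fixed tables. Each member of $\mathcal C$ is translated once, in advance.

We next remove tuples. By currying, every target type is isomorphic to a finite product of tuple-free types of no greater order. Each $C^*$ with $C\in\mathcal C$ thereby becomes a fixed list of closed normal terms, its *components*. Their types have order at most $k+2$. A component of $(C\,U_1\cdots U_p)^*$ is a component of $C^*$, selected using the values $[\![U_i]\!]$, applied to all components of the $U_i^*$.

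Working from the leaves of $M$ upwards, name each component of each argument by a local definition, written as a redex. Arguments in $M$ have types of order at most $k+2$. The names therefore have order at most $k+1$, and the new redexes have order at most $k+2$. By Lemma 9, we obtain a long term of type $\mathsf{num}$ and size $O(n)$ that denotes the value of $M$. All its redexes have order at most $k+2$.

Apply Lemma 1 to it $k$ times, treating $0$, $1$ and $+$ as free variables, and then apply Lemma 2. There are no rigid variables, since the term has base type and its constants have order at most one. We obtain nonrecursive definitions over $0,1,+$, of total size $\exp_k(n^{O(1)})$.

Every subterm of a definition denotes an affine function of the formal arguments. Represent it by one circuit gate for each coefficient. A sum adds coefficients, and a call composes affine maps. Each needs polynomially many new gates. The circuit for the main term therefore has size $\exp_k(n^{O(1)})$. ∎

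For numerals over fixed combinators, order $k+4$ thus suffices for $k$-EXPSPACE-hardness and admits randomized $(k+1)$-fold exponential time. For these terms, $k+4$ cannot be replaced by $k+3$ in Theorem 7, unless $k$-fold exponential space collapses to randomized $k$-fold exponential time.

## 5 Equations and Type Checking

We now fix the terms completely and let only an input word vary. Put

$$
\mathsf W[A]=(A\to A)\to(A\to A)\to A\to A .
$$

A word $w=b_1\cdots b_r$ is represented at this type by $\overline w=\lambda f_0\,f_1\,x.\,f_{b_r}(\cdots(f_{b_1}\,x))$.

By [10], the conditions $P\,\overline w\equiv\mathsf{true}$, for closed $P:\mathsf W[A]\to(o\to o\to o)$, define exactly the regular languages. We let the right-hand side depend on $w$ as well. A language is *elementary* if it lies in $k$-EXPSPACE for some $k$.

**Theorem 11 (Languages defined by equations).** *A language $L\subseteq\{0,1\}^*$ is elementary if and only if there are a type $A$ and closed terms $P,P':\mathsf W[A]\to\mathsf N$ with*

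$$
L=\{\,w\mid P\,\overline w\equiv P'\,\overline w\,\}.
$$

*Proof.* Such a language is elementary by Theorem 3, since the order does not depend on $w$.

Conversely, let $L$ be elementary. Choose a counter machine for $L$ and $h\ge2$ such that its counters and running time are at most $\exp_h(|w|)$ for all $w$. Take $A=T_h$. We build the term $\mathsf{Run}_w$ of Theorem 7, with $n=|w|$, from a variable $x:\mathsf W[T_h]$ standing for $\overline w$.

In both iterators, replace $D_{h+1}^{\,n}D_h$ by $x\,D_{h+1}\,D_{h+1}\,D_h$.

To load the input, use the terms

$$
\lambda x\,f_0\,f_1.\;x\;(\lambda g\,y.\,f_0\,(g\,y))\;(\lambda g\,y.\,f_1\,(g\,y))\;(\lambda y.\,y)
\;:\;\mathsf W[T_{j+1}]\to\mathsf W[T_j].
$$

Each sends $\overline w$ to $\overline w$. Applying $h$ of them to $x$ gives a term $X:\mathsf W[\mathsf R]$. Replace the term for the initial configuration by $X\,\mathsf{In}_0\,\mathsf{In}_1\,\mathsf{Start}$.

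Now apply the two projections used in Theorem 7 and abstract $x$. This gives $P$ and $P'$. ∎

The bidirectional checker of [1] takes $\beta$-normal terms as input. This restriction does not avoid the cost.

**Corollary 12 (Checking normal terms).** *For every elementary language $L$ there are an LF signature with four constants and a linear-time computable map from words $w$ to closed $\beta$-normal terms $M_w$ such that $M_w:o$ if and only if $w\in L$. In particular, for every $k$ there is a fixed signature in which type checking $\beta$-normal terms is $k$-EXPSPACE-hard.*

*Proof.* Take $A$, $P$ and $P'$ from Theorem 11. Let $E$ and $E'$ be the normal forms of $P\,x$ and $P'\,x$. Declare

$$
\begin{array}{ll}
o:\mathsf{type}, & \mathsf{make}:\Pi x{:}\mathsf W[A].\;\mathsf{val}\;E,\\
\mathsf{val}:\mathsf N\to\mathsf{type},\qquad & \mathsf{use}:\Pi x{:}\mathsf W[A].\;\mathsf{val}\;E'\to o .
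\end{array}
$$

Put $M_w=\mathsf{use}\;\overline w\;(\mathsf{make}\;\overline w)$. By inversion of typing, $M_w:o$ holds exactly when $\mathsf{val}\,(P\,\overline w)$ and $\mathsf{val}\,(P'\,\overline w)$ are definitionally equal. Constant type families are injective, and definitional equality on simply typed terms is $\beta\eta$-equality [9]. So this holds exactly when $w\in L$. ∎

## 6 Conclusion

We have shown that definitional equality at order $r\ge4$ is hard for $(r-4)$-fold exponential space and decidable in $(r-2)$-fold exponential space. Each further order therefore adds an exponential, up to an additive constant in the height of the tower. No treatment of substitutions can give equality the savings that finite models give evaluation.

The exact complexity for arbitrary terms remains open. Its first difficult case is order two, the level of meta-substitutions. That case includes equality of trees given by nonlinear straight-line tree grammars, which is in PSPACE [5] and for which we know no polynomial-time algorithm; see also [13]. By Lemma 1, a polynomial-time algorithm for long terms with redexes of order at most two would place equality at order $r$ in $(r-2)$-EXPTIME.
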